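\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\qedbox}{\hfill$\square$}

\begin{document}
\title{A short proof, and a correction, of the functional Hill process weak law for small parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fall, Lo, Adekpedjou and Ndiaye stated a weak law for the functional Hill process in the Weibull domain of attraction. We derive the asymptotic law of this process from a single martingale identity, with no moment expansions. Their statement turns out to be false for some of the weights it allows. We give a counterexample, prove their conclusion whenever the limit variable it refers to exists, and find a necessary and sufficient condition for convergence in law under their hypothesis. For the weights $j^{\tau}$, the limit is zero if $0<\tau<1/2$ and Gaussian if $\tau=1/2$.

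\bigskip\noindent
\emph{\textbf{Keywords:}} Martingale; Functional Hill process; Extreme value theory
\end{abstract}

\section{Introduction}\label{sec1}

Let $X_1,X_2,\dots$ be independent and identically distributed (iid) positive random variables with distribution function $F$, and write $X_{1,n}\le\dots\le X_{n,n}$ for the ordered sample of size $n$. The variables $Y_i=\log X_i$ have distribution function $G(x)=F(e^x)$ and order statistics $Y_{i,n}=\log X_{i,n}$. We fix integers $k=k(n)$ with $1\le k<n$ and $k\to\infty$.

Throughout, $f$ is a non-decreasing function on the non-negative integers with $f(0)=0$, and $\Delta f(j)=f(j)-f(j-1)$. The functional Hill process of D\`eme et al.\ (2012) is
\[
T_n(f)=\sum_{j=1}^{k}f(j)\,(Y_{n-j+1,n}-Y_{n-j,n}).
\]
For $f_\tau(j)=j^\tau$, the ratio $T_n(f_\tau)/k^\tau$ is the statistic of Diop and Lo (2009), and $\tau=1$ gives Hill's estimator. Diop and Lo obtained asymptotic normality for $\tau>1/2$. D\`eme et al.\ treated the smaller values of $\tau$ in the Fr\'echet and Gumbel domains, where the limit is non-Gaussian when $A(2,f)=\sum_{j\ge1}f(j)^2/j^2$ is finite.

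For the Weibull domain, Fall et al.\ (2017) considered the model
\begin{equation}\label{model}
y_0-G^{-1}(1-u)=u^{\gamma},\qquad 0<u<1,
\end{equation}
where $\gamma>0$ and $y_0$ is the upper endpoint of $G$; see also the earlier preprint arXiv:1208.1487. Their hypothesis on the weights is
\begin{equation}
\limsup_{k\to\infty}\;k^{-\gamma}\sum_{j=L}^{k-1}\Delta f(j)\,j^{\gamma-1/2}<\infty, \tag{K1}
\end{equation}
in which the choice of $L\ge1$ is immaterial. Their main result, Theorem 2 of that paper, asserts that under (K1) a centred and normalized form of $T_n(f)$ converges in law to the almost sure limit $W_\infty(f)$ of the sequence (\ref{defW}) below. The weights $f_\tau$ with $0<\tau\le1/2$ are included. The argument combines a supermartingale inequality with expansions of the moments of products of exponential functionals. Sangar\'e and Lo (2015) used the same expansions in a strong law for $k^{-\tau}W_k(f_\tau)$.

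That theorem cannot be proved exactly as printed, because it is false. We settle it as follows, for every $\gamma>0$ and with no assumption on $f$ beyond (K1).

\medskip
\noindent (1) Its conclusion holds whenever $W_\infty(f)$ exists, in particular for $f_\tau$ with $0<\tau<1/2$. The limit is then always zero.

\medskip
\noindent (2) For $\tau=1/2$, the variable $W_\infty(f_\tau)$ does not exist. Convergence in law still holds, and the limit is Gaussian.

\medskip
\noindent (3) In general, convergence in law is equivalent to the convergence of an explicit numerical sequence. It fails for some strictly increasing $f$ satisfying (K1).

\medskip
The simplification comes from one observation: after division by a deterministic product of means, $W_k(f)$ is an exact martingale, with the explicit increments (\ref{key}). We then need the moments of only one exponential functional at a time.

The one-step recursion behind (\ref{key}) and the reduction to exponential variables are taken from Fall et al. The use of Kronecker's lemma is the classical proof of the martingale strong law (Feller (1971), Chapter VII). Splitting a combination of order statistics into a sum of independent terms and a small remainder goes back to Chernoff et al.\ (1967) and to the projection method of H\'ajek (1968) and Stigler (1969).

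Section \ref{sec2} contains the martingale argument, and Section \ref{sec3} transfers it to $T_n(f)$. Section \ref{sec4}, which the main result does not use, gives non-degenerate limits for $\tau<1/2$. A discussion and a short appendix on (K1) close the paper.

\section{A martingale tool}\label{sec2}

In this section $k$ is a free index. Take iid unit exponential variables $E_1,E_2,\dots$, and put $\F_k=\sigma(E_1,\dots,E_k)$ and $V_k=\exp(-\gamma E_k/k)$. The sequence of Fall et al.\ is
\begin{equation}\label{defW}
W_k(f)=Z_k-\E Z_k,\qquad Z_k=\sum_{j=1}^{k}\Delta f(j)\,V_jV_{j+1}\cdots V_k,\qquad Z_0=0.
\end{equation}
Since $\E V_k^m=k/(k+m\gamma)$ and $1-\gamma E_k/k\le V_k\le1$, the independent variables $\xi_k=(1+\gamma/k)V_k-1$ satisfy
\begin{equation}\label{xi}
\E\xi_k=0,\qquad \E\xi_k^2=\frac{\gamma^2}{k(k+2\gamma)},\qquad -\frac{\gamma E_k}{k}\le\xi_k\le\frac{\gamma}{k}.
\end{equation}
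Let $b_k=\Gamma(k+1+\gamma)/k!$, so that $b_k=(1+\gamma/k)b_{k-1}$ and $b_k\sim k^\gamma$. Finally set
\[
a_k=\sum_{j=1}^{k}b_{j-1}\Delta f(j),\qquad
\sigma_k^2(f)=\frac{\gamma^2}{b_k^2}\sum_{h=1}^{k}\frac{a_h^2}{h(h+2\gamma)} .
\]
We drop the argument $f$ when it is clear.

\begin{theorem}\label{theo1}
The sequence $M_k=b_kW_k(f)$ is a martingale for $(\F_k)$. Moreover:

\noindent (a) If $A(2,f)<\infty$, then $W_k(f)\to0$ almost surely.

\noindent (b) Under (K1), $\sigma_k(f)$ is bounded and, for every real $t$,
\[
\E e^{itW_k(f)}-e^{-t^2\sigma_k^2(f)/2}\to0 .
\]

\noindent (c) Under (K1), $W_k(f)$ converges in probability if and only if $f(k)=o(\sqrt k)$, and the limit is then $0$.
\end{theorem}

\begin{corollary}\label{cor1}
(a) For $0<\tau<1/2$, $W_k(f_\tau)\to0$ almost surely.

\noindent (b) $W_k(f_{1/2})$ converges in law to $\N\big(0,\gamma/(2(1+2\gamma)^2)\big)$, but it does not converge in probability.

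\noindent (c) The strictly increasing function
\[
f_*(k)=\sum_{j=1}^{k}\frac{2+\sin\log\log(j+2)}{\sqrt j}
\]
satisfies (K1), and $W_k(f_*)$ does not converge in law.
\end{corollary}

\noindent\textbf{Remark.} Condition (K1) just says that $f(k)=O(\sqrt k)$, as checked in the Appendix. By Theorem \ref{theo1}(b) and L\'evy's continuity theorem, $W_k$ then converges in law along a sequence of indices tending to infinity exactly when $\sigma_k$ has a limit $\sigma$ along it. The limit law is $\N(0,\sigma^2)$, read as the point mass at $0$ if $\sigma=0$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{theo1}:} By (\ref{defW}) we have $0\le Z_k\le f(k)$ and $Z_k=V_k(Z_{k-1}+\Delta f(k))$. Hence
\[
b_kZ_k=(1+\xi_k)\,b_{k-1}\big(Z_{k-1}+\Delta f(k)\big).
\]
Since $\xi_k$ is centred and independent of $\F_{k-1}$, taking expectations gives $b_k\E Z_k=a_k$ by induction. The display therefore reads $M_k+a_k=(1+\xi_k)(M_{k-1}+a_k)$, and so
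\begin{equation}\label{key}
M_k-M_{k-1}=(a_k+M_{k-1})\,\xi_k,\qquad 0\le a_k+M_{k-1}\le b_kf(k).
\end{equation}
Thus $(M_k)$ is a martingale with $M_0=0$, and by (\ref{xi})
\begin{equation}\label{inc}
\E(M_k-M_{k-1})^2\le\gamma^2b_k^2f(k)^2/k^2 .
\end{equation}

\noindent (a) By (\ref{inc}), the martingale $\sum_{h\le k}(M_h-M_{h-1})/b_h$ has second moment at most $\gamma^2A(2,f)$, so it converges almost surely. As $b_k\uparrow\infty$, Kronecker's lemma gives $W_k=M_k/b_k\to0$ almost surely.

\medskip
\noindent (b) Here $a_h\le b_hf(h)=O(h^{\gamma+1/2})$. Since $\sum_{h\le k}h^{2\gamma-1}=O(k^{2\gamma})$, the sequence $\sigma_k$ is bounded, and (\ref{inc}) gives $\E M_k^2=O(k^{2\gamma})$. Summing (\ref{key}), we get
\begin{equation}\label{split}
M_k=\sum_{h=1}^{k}a_h\xi_h+R_k,\qquad R_k=\sum_{h=1}^{k}M_{h-1}\xi_h .
\end{equation}
The first sum has independent terms and variance $b_k^2\sigma_k^2$. The terms of $R_k$ are orthogonal. By (\ref{xi}),
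\begin{align*}
\E R_k^2&=O\Big(\sum_{h\le k}h^{2\gamma-2}\Big)=o(b_k^2),\\
\sum_{h\le k}\E|a_h\xi_h|^3&=O\Big(\sum_{h\le k}h^{3\gamma-3/2}\Big)=o(b_k^3).
\end{align*}
The first estimate lets us discard $R_k/b_k$. We conclude by applying Lyapunov's bound to $\zeta_h=a_h\xi_h/b_k$. It states that for independent centred $\zeta_h$ whose sum has variance $s^2$,
\begin{equation}\label{lyap}
\Big|\E e^{it\sum\zeta_h}-e^{-t^2s^2/2}\Big|\le|t|^3\sum\E|\zeta_h|^3 .
\end{equation}
(To see this, use Taylor's formula to compare each factor $\E e^{it\zeta_h}$ with that of a centred normal variable of the same variance.)

\medskip
\noindent (c) If $f(k)=o(\sqrt k)$, then (\ref{inc}) gives $\E M_k^2=o(k^{2\gamma})$, so $W_k\to0$ in $L^2$.

Conversely, let $W_k\to W_\infty$ in probability. The sequence is bounded in $L^2$, so it converges in $L^1$. Hence $\E(W_\infty\mid\F_m)=\lim_kM_m/b_k=0$ for every $m$, which forces $W_\infty=0$. By (b), $\sigma_k\to0$. Now $a_h\ge b_k(f(2k)-f(k))$ for $2k<h\le3k$, so that
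\[
\big(f(2k)-f(k)\big)^2/k=O(\sigma_{3k}^2)\to0 .
\]
Summing over powers of two and using monotonicity gives $f(k)=o(\sqrt k)$. \qedbox

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor1}:} Part (a) holds because $\sum j^{2\tau-2}<\infty$.

Both $f_{1/2}$ and $f_*$ are $O(\sqrt k)$, so they satisfy (K1). Both have $\Delta f(j)\sim c(j)/\sqrt j$, with $c(j)=1/2$ and $c(j)=2+\sin\log\log(j+2)$ respectively. In each case $1/2\le c\le3$ and $c(j)-c(j-1)=o(1/j)$. For $p>0$, the increments of $c(j)j^p$ are thus equivalent to $p\,c(j)j^{p-1}$, whence $\sum_{j\le k}c(j)j^{p-1}\sim c(k)k^p/p$. The same is true for $c^2$. Taking $p=\gamma+1/2$ and then $p=2\gamma$, we obtain
\[
a_k\sim\frac{c(k)\,k^{\gamma+1/2}}{\gamma+1/2},\qquad
\sigma_k^2\sim\frac{2\gamma\,c(k)^2}{(1+2\gamma)^2}.
\]
For $c=1/2$, the Remark and Theorem \ref{theo1}(c) give (b). For $f_*$, both $1$ and $3$ are limit points of $c(k)$, so $\sigma_k$ has no limit and the Remark gives (c). \qedbox

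\section{Main Results}\label{sec3}

We return to the sample and to $k=k(n)\to\infty$. The statistic of Fall et al.\ is
\[
W^*_{k-1,n}(f)=A_{k,n}(f)-\frac{T_n(f)}{y_0-Y_{n-k+1,n}},
\]
with the centring
\[
A_{k,n}(f)=f(k-1)-\sum_{j=1}^{k-1}\Delta f(j)\prod_{h=j}^{k-1}(1+\gamma/h)^{-1}.
\]

\begin{theorem}\label{theo2}
Assume (\ref{model}) with $\gamma>0$, and let $f$ satisfy (K1).

\noindent (a) If $W_\infty(f)=\lim_mW_m(f)$ exists, almost surely or only in probability, then $W^*_{k-1,n}(f)$ converges in law to $W_\infty(f)$, and $W_\infty(f)=0$. This applies whenever $f(m)=o(\sqrt m)$, in particular to $f_\tau$ for $0<\tau<1/2$.

\noindent (b) In general, $W^*_{k-1,n}(f)$ converges in law if and only if $\sigma_{k(n)-1}(f)$ has a limit $\sigma$, and the limit law is then $\N(0,\sigma^2)$. For $f_{1/2}$ this holds with $\sigma^2=\gamma/(2(1+2\gamma)^2)$.

\noindent (c) For $f=f_*$ and $k(n)=\lfloor\sqrt n\rfloor$, $W^*_{k-1,n}(f)$ does not converge in law.
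\end{theorem}

\noindent\textbf{Proof of Theorem \ref{theo2}:} By (\ref{model}), the variables $U_i=(y_0-Y_i)^{1/\gamma}$ are iid uniform on $(0,1)$. Their order statistics satisfy $u_j:=y_0-Y_{n-j+1,n}=U_{j,n}^\gamma$. Summation by parts in $T_n(f)=\sum_{j\le k}f(j)(u_{j+1}-u_j)$ gives
\[
\frac{T_n(f)}{u_k}=f(k-1)-\sum_{j=1}^{k-1}\Delta f(j)\frac{u_j}{u_k}+f(k)\Big(\frac{u_{k+1}}{u_k}-1\Big).
\]
Malmquist's representation (Shorack and Wellner (1986), p.~336) states that the variables $h\log(U_{h+1,n}/U_{h,n})$, $1\le h<n$, are iid unit exponential. Hence $(u_h/u_{h+1})_{h\le k}$ has the law of $(V_h)_{h\le k}$. Since $A_{k,n}(f)=f(k-1)-\E Z_{k-1}$, it follows that
\begin{equation}\label{rep}
W^*_{k-1,n}(f)=_dW_{k-1}(f)-f(k)\big(e^{\gamma E_k/k}-1\big).
\end{equation}
The last term is $O_P(f(k)/k)$, so it tends to $0$ in probability. All three assertions now follow from Theorem \ref{theo1}, Corollary \ref{cor1} and the Remark. For (c), note that $\lfloor\sqrt n\rfloor$ takes every positive integer value. \qedbox

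\section{Application to extreme value theory}\label{sec4}

\subsection{Non-degenerate laws for small parameters}

A zero limit is of no use for testing, but (\ref{key}) also yields the right scale. Limit laws for combinations of order statistics with regularly varying weights have a general theory; see Mason and Shorack (1992) and Viharos (1993). We therefore claim no priority for the next statement, and only record how it follows from (\ref{key}).

\begin{theorem}\label{theo3}
Assume (\ref{model}). Let $0<\tau<1/2$, $\rho=\tau+\gamma$ and $B_k^2=\sum_{h\le k}h^{2\rho-2}$.

\noindent (a) If $\rho\ge1/2$, then $k^\gamma B_k^{-1}W^*_{k-1,n}(f_\tau)$ converges in law to $\N(0,\gamma^2\tau^2/\rho^2)$.

\noindent (b) If $\rho<1/2$, then $M_k$ has an almost sure limit $M_\infty$, which is neither constant nor Gaussian, and $k^\gamma W^*_{k-1,n}(f_\tau)$ converges in law to $M_\infty$.
\end{theorem}

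\noindent\textbf{Proof of Theorem \ref{theo3}:} In both cases $k^{\rho-1}=o(B_k)$. Hence $B_{k-1}\sim B_k$, and the last term of (\ref{rep}) remains negligible after multiplication by $k^\gamma/B_k$. It is thus enough to study $M_k$. We have $a_h\sim\tau h^\rho/\rho$ and, by (\ref{inc}), $\E M_k^2=O(B_k^2)$.

\medskip
\noindent (a) Here $B_k\uparrow\infty$, so $\E R_k^2=O(\sum_{h\le k}B_h^2/h^2)=o(B_k^2)$ by dominated convergence. The first sum in (\ref{split}) has variance equivalent to $(\gamma\tau/\rho)^2B_k^2$. The third absolute moments of its terms add up to $O(B_k^2\max_{h\le k}h^{\rho-1})=o(B_k^3)$. Now apply (\ref{lyap}).

\medskip
\noindent (b) Here $M_k$ is bounded in $L^2$, so it converges almost surely and in $L^2$. The limit is centred, and $\E M_\infty^2\ge\E M_1^2>0$.

Put $d_h=\gamma b_hf_\tau(h)/h$, so that $\sum d_h^2<\infty$. By (\ref{xi}) and (\ref{key}), the increment $M_h-M_{h-1}$ is at most $d_h$ and has conditional variance at most $d_h^2$. Since $e^x\le1+x+x^2$ for $x\le1$, we get for $t>0$
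\[
\E\big(e^{t(M_h-M_{h-1})}\mid\F_{h-1}\big)\le\exp\big(\min(td_h,t^2d_h^2)\big).
\]
By Fatou's lemma and dominated convergence,
\[
\log\E e^{tM_\infty}\le\sum_{h\ge1}\min(td_h,t^2d_h^2)=o(t^2)\qquad(t\to\infty).
\]
This excludes a normal law with positive variance. \qedbox

\subsection{Critical points}

Fall et al.\ simulate the case $\gamma=1$, $\tau=1/4$. For these values, Theorem \ref{theo3} shows that $k^{1/4}W^*_{k-1,n}$ converges in law to $\N(0,2/75)$. Under (\ref{model}), the two-sided $5\%$ critical points of $W^*_{k-1,n}$ are therefore about $\pm0.32\,k^{-1/4}$ for large $k$. They shrink by only a fifth between $k=2000$ and $k=5000$, which may explain why the simulated distribution functions looked stable.

\section{Remarks and Discussion}\label{sec5}

The argument of Fall et al.\ fails at the supermartingale inequality. By Theorem \ref{theo1},
\[
\E(W_k\mid\F_{k-1})=\frac{k}{k+\gamma}\,W_{k-1},
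\]
and this exceeds $W_{k-1}$ wherever the centred variable $W_{k-1}$ is negative. Condition (K1) does make $W_k$ bounded in $L^1$, but convergence does not follow. Their reduction also omits the last term of (\ref{rep}), which is harmless.

Like theirs, our results concern the exact model (\ref{model}) with known $y_0$. Under (K1) we have characterized convergence of $W_k(f)$ in law and in probability. For almost sure convergence we give only the sufficient condition $A(2,f)<\infty$. Theorem \ref{theo2}(a) does not depend on that condition.

\section{Appendix}\label{sec6}

We check that (K1) is equivalent to $f(k)=O(\sqrt k)$. Let $\delta_i=f(2^{i+1})-f(2^i)$. The block $2^i<j\le2^{i+1}$ of the series $\sum\Delta f(j)j^{\gamma-1/2}$ has a sum lying between two positive constant multiples of $2^{i(\gamma-1/2)}\delta_i$. The terms are non-negative and $\gamma>0$, so (K1) holds exactly when these block sums are $O(2^{i\gamma})$, that is, when $\delta_i=O(2^{i/2})$. By monotonicity of $f$ and summation of a geometric series, this is equivalent to $f(k)=O(\sqrt k)$.

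\end{document}
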